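# The sharp accuracy threshold for the nonconvex split DC program

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorems of Chuang and coauthors for the split DC program assume that the strong convexity modulus $\rho$ of the first DC components is at least the Lipschitz constant $L$ of the gradients of the second ones. This makes both objectives convex. We determine what can be computed when $L>\rho$. Suppose that the linear operator $A$ has norm at most one and that the split critical point problem has a solution of norm at most $R$. Measure accuracy by the residual of the proximal linearized step. We find an explicit constant $c$, of order $\sqrt{L-\rho}$ as $L\downarrow\rho$, such that $cR$ is the exact worst-case threshold. A hybrid algorithm reaches every residual $\varepsilon>cR$ at a cost independent of the dimension. For $\varepsilon<cR$, the worst-case oracle complexity in dimension $d$ is $(cR/\varepsilon)^d$ up to a polynomial factor in $d$, and it is infinite in infinite dimensions. Improving on $cR$ by any fixed factor is also NP-hard. When the first pair of components satisfies $\rho\ge L$ and $A$ is not onto, the threshold in infinite dimensions is exactly $cR$ times the essential norm of $A$. We also obtain a sharp condition for global linear convergence under an error bound.

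**MSC:** 90C26; 90C60; 47H10; 68Q17

**Keywords:** DC function; Split problem; Critical point; Oracle complexity; Essential norm

## 1 Introduction

Let $g,h$ be continuous convex functions on a real Hilbert space $H$, with $h$ differentiable. Algorithms for the DC program $\min(g-h)$ look for a critical point of $f=g-h$, that is, a point with $\nabla h(x)\in\partial g(x)$. Fix $\beta>0$ once and for all. The critical points are the fixed points of the proximal linearized map

$$Tx:=\operatorname{prox}_{\beta g}\big(x+\beta\nabla h(x)\big),$$

and $r(x):=\|Tx-x\|$ is the residual. The iteration of $T$ was studied in [1, 2]; see [3] for DC algorithms in Hilbert spaces. Since $f(Tx)\le f(x)-r(x)^2/\beta$, this iteration reaches any residual at a dimension-free rate when $f$ is bounded below. Convexity of $f$ is not needed.

The split DC program [4, 5] couples two such problems, $f_1=g_1-h_1$ on $H_1$ and $f_2=g_2-h_2$ on $H_2$, by a nonzero bounded linear operator $A:H_1\to H_2$. As in those papers, a *solution* is an element of

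$$\Omega:=\{x\in H_1:\ \nabla h_1(x)\in\partial g_1(x),\ \nabla h_2(Ax)\in\partial g_2(Ax)\}.$$

We measure accuracy by $\operatorname{Res}(x):=\max\{r_1(x),r_2(Ax)\}$. Chuang and Chen proposed the following method.

**Algorithm 1.1** ([4]) Choose $x_1\in H_1$ and step sizes $t_n>0$, and set
$$x_{n+1}:=T_1\big(x_n-t_nA^*(Ax_n-T_2Ax_n)\big).$$

Chuang and Yang [5] introduced a hybrid variant and treated infinite-dimensional spaces. In both papers $g_i$ is $\rho$-strongly convex, $\nabla h_i$ is $L$-Lipschitz, and $\rho\ge L$. The last condition forces $f_1$ and $f_2$ to be convex. The nonconvex problem, which motivates the DC formulation, is therefore left open.

We study the case $L>\rho$. Let $\sigma\ge1$ be the positive root of

$$(1+\beta\rho)\sigma^2=\tfrac{\beta L}{2}\,\sigma+1+\tfrac{\beta L}{2},\qquad\text{and put}\quad c:=\sqrt{\sigma^2-1}. \tag{1.1}$$

Then $c=0$ exactly when $L=\rho$, and $c^2\sim4\beta(L-\rho)/(4+3\beta\rho)$ as $L\downarrow\rho$. Assume that a solution of norm at most $R$ exists. Our results are as follows.

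1. For $\|A\|\le1$, every residual $\varepsilon>cR$ is reached with $O(1+R^2/(\varepsilon-cR)^2)$ oracle calls, in any dimension. For $\varepsilon<cR$ and $\dim H_1=d$, the worst case over such $A$ costs $(cR/\varepsilon)^d$ calls, up to a polynomial factor in $d$. The lower bound covers randomized methods (Theorem 3.1).
2. For a fixed $A$ and infinite-dimensional $H_1$, we decide when every accuracy is attainable with a bounded number of calls. If the first pair satisfies $\rho\ge L$ and $A$ is not onto, the threshold is exactly $cR\|A\|_e$, where $\|A\|_e$ is the essential norm (Theorem 4.1).
3. If the first pair satisfies $\rho\ge L$ and $A$ is compact, our algorithm converges strongly from a generic starting point, however nonconvex $f_2$ is (Theorem 4.2). For general $A$, with the same first pair, a known global error bound with constant $\kappa$ on the second residual gives linear convergence if $\kappa c\|A\|_e<1$. If $\kappa c\|A\|_e>1$, such a bound need not allow any method to make progress in a bounded number of calls (Theorem 4.3).
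4. For explicitly given data, it is NP-hard to beat $cR$ by any fixed factor (Theorem 5.1).

The closest results concern a single $\gamma$-Lipschitz self-map of a bounded convex set of diameter $D$. Diakonikolas [6] reaches residuals near $(\gamma-1)D$ efficiently. In the maximum norm, the lower bound of Hirsch, Papadimitriou and Vavasis [7] matches this up to an absolute constant. For the split problem the threshold has the order of the square root of the nonconvexity, and we obtain its exact constant. Luke, Thao and Tam [8] prove local linear convergence of almost averaged maps when an error bound outweighs the expansion. Theorem 4.3 is a global result of this kind, with a converse for all methods. DC methods for nonconvex split feasibility [9] find stationary points of a merit function, which need not be solutions. Exponential lower bounds for stationary points on a restricted domain, in a different function class, appear in [10].

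Several tools are borrowed. The projection step is Haugazeau's [11]. Searching over a covering comes from Lipschitz optimization [12], and hiding a modification from an oracle goes back to [13]. Moreau envelopes are used for smooth convex interpolation in [14]. The polytope in Section 5 follows the reductions from two-prover games to quadratic programming [15]. The main new ingredients are an inequality with the constant $c$ (Lemma 2.2) and a construction of DC functions that attain it (Lemma 2.3).

## 2 Preliminaries

We write $B(a,s)$ for the closed ball, $P_C$ for the metric projection, and $t_+=\max\{t,0\}$. Standard facts of convex analysis can be found in [16].

**Definition 2.1** For $L\ge\rho>0$, let $\mathcal D(\rho,L)$ be the class of pairs $(g,h)$ of continuous convex functions $H\to\mathbb R$ such that $g$ is $\rho$-strongly convex, $h$ has an $L$-Lipschitz gradient, and $g-h$ is bounded below.

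The case $L<\rho$ is included by increasing $L$. For a pair in this class, $T$ is Lipschitz with constant $\gamma:=(1+\beta L)/(1+\beta\rho)$; see the proof of [5, Lemma 4.5]. Hence $r$ is Lipschitz with constant $\Lambda:=1+\gamma$.

An *instance* consists of pairs $(g_i,h_i)\in\mathcal D(\rho_i,L_i)$ on $H_i$, $i=1,2$. The associated quantities are written $T_i,r_i,c_i$, and so on. We put $A_1:=I$ and $A_2:=A$.

**Definition 2.2** A *method* knows $A$, $R$ and the constants, and learns about the instance by oracle calls. A call selects a function $\varphi\in\{g_1,h_1,g_2,h_2\}$ and a point $u$, and requests one of the following:

- $\varphi(u)$ and $\partial\varphi(u)$;
- $\operatorname{prox}_{t\varphi}(u)$, for any chosen $t>0$;
- the minimizer of $\varphi-\langle u,\cdot\rangle$, if $\varphi$ is $g_1$ or $g_2$.

The *base point* of the call is $u$ in the first case and the returned point in the others. Methods may be adaptive and may depend measurably on a random seed. A method with *budget* $n$ makes at most $n$ calls on any instance and then outputs a point.

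Let $N(\varepsilon)$ be the least budget for which some method achieves $\operatorname{Res}\le\varepsilon$, with probability at least $1/2$, on every instance with $\Omega\cap B(0,R)\neq\emptyset$. Put
$$\varepsilon^*:=\inf\{\varepsilon>0:N(\varepsilon)<\infty\}.$$

An evaluation of $T_i$ takes two calls. All our upper bounds use deterministic methods that only evaluate $T_1$ and $T_2$.

**Lemma 2.1** *Run a method on an instance with a fixed seed. Suppose that, for each call, the queried function agrees near the base point with the corresponding function of a second instance. Then the run on the second instance is identical.*

*Proof* Values and subdifferentials are local. The other answers are unique minimizers of convex functions, and a local minimizer of a convex function is global. Now use induction on the calls. □

**Lemma 2.2** *Let $(g,h)\in\mathcal D(\rho,L)$, and put*
$$a_0:=1+\beta\rho-\frac{\beta L}{4\sigma},\qquad b_0:=1+\frac{\beta L}2,\qquad\lambda:=1-\frac{b_0}{2a_0}.$$
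*For every critical point $z$ and every $x\in H$, the vectors $w:=Tx-x$ and $v:=z-x$ satisfy*
$$\|w\|^2\le c^2\|v\|^2+2\lambda\langle w,v\rangle. \tag{2.1}$$

*Proof* By (1.1), $a_0\sigma^2=b_0+\beta L\sigma/4$. In particular, $a_0>0$. Put $b:=Tx-z=w-v$. Since $\nabla h(x)-w/\beta\in\partial g(Tx)$ and $\nabla h(z)\in\partial g(z)$, strong monotonicity gives
$$\beta\rho\|b\|^2+\langle w,b\rangle\le\beta\langle\nabla h(x)-\nabla h(z),b\rangle.$$
By the Baillon–Haddad theorem, $\nabla h-\frac L2I$ is $\frac L2$-Lipschitz. So the right side is at most
$$\tfrac{\beta L}2\big(\|v\|\|b\|-\langle v,b\rangle\big)\le\tfrac{\beta L}4\big(\sigma\|v\|^2+\sigma^{-1}\|b\|^2\big)-\tfrac{\beta L}2\langle v,b\rangle.$$
Using $w=b+v$, we get $a_0\|b\|^2+b_0\langle v,b\rangle\le\frac{\beta L\sigma}4\|v\|^2$. Substituting $b=w-v$ yields
$$a_0\|w\|^2\le(2a_0-b_0)\langle w,v\rangle+a_0(\sigma^2-1)\|v\|^2,$$
which is (2.1). □

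We put $\ell:=(\lambda^2+c^2)^{1/2}$. This number is positive, because $c=0$ implies $a_0=1+3\beta\rho/4>b_0$.

**Example 2.1** For a nonempty closed convex set $C\subseteq H$, the *convex pair of $C$* is
$$h(x)=\tfrac\rho2\|x\|^2,\qquad g(x)=h(x)+\tfrac12(\rho+\beta^{-1})\operatorname{dist}(x,C)^2.$$
It belongs to $\mathcal D(\rho,L)$ for all $L\ge\rho$. The equation for $u=Tx$ is $2u-P_Cu=x$. Thus $Tx=\frac12(x+P_Cx)$ and $r(x)=\frac12\operatorname{dist}(x,C)$.

In the rest of this section, $L>\rho$ and $H=Y\oplus\mathbb R$, with points written $(y,t)$. Define
$$\tau:=\frac L2\Big(1+\frac1\sigma\Big),\qquad\theta:=1-\frac\tau L,\qquad k:=\frac{Lc}{2\sigma}.$$
By (1.1), $\tau=\rho\sigma+c^2/(\beta\sigma)$, so $\rho<\tau<L$. Also $kc+\tau=\frac L2(\sigma+1)$. Direct calculation and (1.1) now give
$$k^2=\tau\theta L,\qquad(\rho+\beta^{-1})c^2=kc+\tau-\rho. \tag{2.2}$$

**Lemma 2.3** *Let $\Theta:H\to\mathbb R$ be continuous and convex, with $|\Theta(y,t)-\frac12\|y\|^2|\le C(1+|t|)$ for some $C$. Define*
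$$g(y,t):=\tfrac\rho2(\|y\|^2+t^2)+(\tau-\rho)\,\Theta(y,t/c),$$
$$\tilde h(y,t):=\tau\theta\,\Theta(y/\theta,-Lt/k),\qquad h(x):=\min_{x'\in H}\big\{\tilde h(x')+\tfrac L2\|x'-x\|^2\big\}.$$
*Then the following hold.*

(i) *$(g,h)\in\mathcal D(\rho,L)$.*

(ii) *If $(y,-m)\in\partial\Theta(y,m)$, then $T(y,0)=(y,cm)$.*

(iii) *If two such functions $\Theta$ differ by at most $\xi$ everywhere, then their maps $T$ differ by at most $C_1\sqrt\xi$ everywhere, where $C_1$ depends only on $\rho,L,\beta$.*

*Proof* (i) The function $g$ is $\rho$-strongly convex. As a Moreau envelope, $h$ is convex with an $L$-Lipschitz gradient. Taking $x'=(\theta y,t)$ gives $h(y,t)\le\frac\tau2\|y\|^2+C'(1+|t|)$ for some $C'$. Also $g(y,t)\ge\frac\tau2\|y\|^2+\frac\rho2t^2-C'(1+|t|)$. Hence $g-h$ is bounded below.

(ii) By the first identity in (2.2), $p:=(\tau y,km)$ is a subgradient of $\tilde h$ at $x':=(\theta y,-km/L)$. Since $x'+p/L=(y,0)$, we have $\nabla h(y,0)=p$. By the second identity,
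$$\nabla h(y,0)-\beta^{-1}(0,cm)=\big(\tau y,\ \rho cm-(\tau-\rho)m/c\big)\in\partial g(y,cm).$$
This is the optimality condition for $T(y,0)=(y,cm)$.

(iii) Let $\varphi,\varphi'$ be continuous convex functions with $|\varphi-\varphi'|\le\xi$. Adding the quadratic growth inequalities of their proximal problems gives
$$\|\operatorname{prox}_{t\varphi}x-\operatorname{prox}_{t\varphi'}x\|^2\le2t\xi.$$
Apply this estimate to $g$ and to $\tilde h$. Then use $\nabla h=L(I-\operatorname{prox}_{\tilde h/L})$ and the nonexpansiveness of proximal maps. □

For $s>0$ and $z\in Y$, put $m_z(y):=\min\{s,\|y-z\|\}$ and
$$\Theta_z(y,t):=\tfrac12\|y\|^2+\tfrac12\big(s^2-m_z(y)^2\big)+s\big(m_z(y)-t\big)_+,$$
$$\Theta_\infty(y,t):=\tfrac12\|y\|^2+s(s-t)_+.$$

**Lemma 2.4** *Lemma 2.3 applies to $\Theta_z$ and $\Theta_\infty$. Call the resulting pairs the* hidden pair at $z$ *and the* background pair*, of radius $s$. They satisfy*
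$$T_z(y,0)=(y,c\,m_z(y)),\qquad T_\infty(y,0)=(y,cs). \tag{2.3}$$
*On the open set $\{(y,t):\|y-z\|>s\}$ we have $g_z=g_\infty$, $h_z=h_\infty$ and $T_z=T_\infty$.*

*Proof* Continuity and the growth condition are clear. Put $\varrho:=\|y-z\|$. Let $\omega(\varrho):=s\varrho$ for $\varrho\le s$ and $\omega(\varrho):=(\varrho^2+s^2)/2$ for $\varrho\ge s$. Up to a constant,
$$\Theta_z(y,t)=\langle z,y\rangle+\max\big\{\tfrac12(\varrho^2-s^2)_+,\ \omega(\varrho)-st\big\},$$
so $\Theta_z$ is convex. At $t=m_z(y)$ both terms of the maximum are active.

For $0<\varrho<s$, their gradients are $0$ and $(s(y-z)/\varrho,-s)$. The convex combination with weights $1-\varrho/s$ and $\varrho/s$ is $(y-z,-\varrho)$. For $\varrho=0$ use the first term alone, and for $\varrho\ge s$ use the second alone. In every case $(y,-m_z(y))\in\partial\Theta_z(y,m_z(y))$. Likewise $(y,-s)\in\partial\Theta_\infty(y,s)$. Lemma 2.3(ii) gives (2.3).

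Now let $\|y-z\|>s$. The equality $g_z=g_\infty$ is immediate. The function $\tilde h_\infty$ is $\tau\|y\|^2/(2\theta)$ plus a function of $t$. So the minimizer defining $h_\infty(y,t)$ has $Y$-component $\theta y$. Near this minimizer $\tilde h_z=\tilde h_\infty$, and convexity gives $h_z(y,t)=h_\infty(y,t)$.

Finally, $g_\infty$ and $h_\infty$ are both $\frac\tau2\|y\|^2$ plus a function of $t$. Hence $T_\infty$ preserves $y$, and the locality argument of Lemma 2.1 gives $T_z(y,t)=T_\infty(y,t)$. □

## 3 Main results in finite-dimensional real Hilbert space

The following algorithm and Proposition 3.1 are valid in any dimension. The input is a point $x_1\in H_1$, a radius $R$, and, for $i=1,2$, a ball $B(a_i,s_i)\subseteq H_i$ and a tolerance $\varepsilon_i>c_is_i$.

**Algorithm 3.1** (Anchored hybrid algorithm) For $n=1,2,\dots$, return $x_n$ if $r_i(A_ix_n)\le\varepsilon_i$ for both $i$. Otherwise choose $i$ with $r_i(A_ix_n)>\varepsilon_i$ and set
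$$\begin{cases}
w_n:=T_iA_ix_n-A_ix_n,\qquad p_n:=A_ix_n-a_i,\\
D_n:=A_i^*(\lambda_iw_n-c_i^2p_n),\\
C_n:=\{u:\ 2\langle u-x_n,D_n\rangle\ge\|w_n\|^2+c_i^2\|p_n\|^2-c_i^2s_i^2\},\\
Q_n:=\{u:\ \langle u-x_n,x_n-x_1\rangle\ge0\},\\
x_{n+1}:=P_{C_n\cap Q_n}x_1.
\end{cases}$$
Stop without returning a point if $C_n\cap Q_n=\emptyset$ or $\|x_{n+1}-x_1\|>R$.

The projection is onto an intersection of two half-spaces, so it has a closed form.

**Proposition 3.1** *Put*
$$\Delta:=\min_{i=1,2}\frac{\varepsilon_i-c_is_i}{2\ell_i\|A_i\|},\qquad S:=\{z\in\Omega\cap B(x_1,R):A_iz\in B(a_i,s_i),\ i=1,2\}.$$
*Algorithm 3.1 stops within $1+R^2/\Delta^2$ iterations. If $S\ne\emptyset$, it returns a point $x$, and $\|x-x_1\|\le\|z-x_1\|$ for every $z\in S$.*

*Proof* Let $z\in S$ and $v:=A_i(z-x_n)$. Since $\|v+p_n\|\le s_i$,
$$\|v\|^2\le s_i^2-\|p_n\|^2-2\langle v,p_n\rangle.$$
Inserting this in (2.1) shows that $z\in C_n$.

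We have $Q_1=H_1$. If $S\subseteq C_n\cap Q_n$, the projection property gives $S\subseteq Q_{n+1}$ and $\|x_{n+1}-x_1\|\le\|z-x_1\|\le R$. By induction, a nonempty $S$ rules out stopping without a point, and the distance estimate holds.

Put $M:=(\|w_n\|^2+c_i^2\|p_n\|^2)^{1/2}>\varepsilon_i$. Then $\|D_n\|\le\ell_i\|A_i\|M$. As $x_{n+1}\in C_n$,
$$\|x_{n+1}-x_n\|\ge\frac{M^2-c_i^2s_i^2}{2\ell_i\|A_i\|M}\ge\frac{M-c_is_i}{2\ell_i\|A_i\|}\ge\Delta.$$
As $x_{n+1}\in Q_n$, it follows that $\|x_{n+1}-x_1\|^2\ge\|x_n-x_1\|^2+\Delta^2$. Iteration $n$ is therefore reached only if $(n-1)\Delta^2\le R^2$. □

**Theorem 3.1** *Let both pairs range over $\mathcal D(\rho,L)$ with $L>\rho$, and let $0<\|A\|\le1$.*

(i) *For $\varepsilon>cR$ and arbitrary $H_1,H_2$,*
$$N(\varepsilon)\le4+\frac{16\ell^2R^2}{(\varepsilon-cR)^2}.$$

(ii) *For $0<\varepsilon\le cR$ and $H_1=\mathbb R^d$,*
$$N(\varepsilon)\le C\,d^{9/2}\Big(\frac{cR}\varepsilon\Big)^d,$$
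*where $C$ depends only on $\rho,L,\beta$.*

(iii) *For $A:\mathbb R^d\to\mathbb R^{d+1}$, $Ay=(y,0)$, and every $\varepsilon>0$,*
$$N(\varepsilon)\ge\frac12\Big(\frac{cR}\varepsilon\Big)^d-1.$$
*This holds even if $f_1=0$.*

*Proof* (i) Apply Proposition 3.1 with $x_1=0$, $a_i=0$, $s_i=R$ and $\varepsilon_i=\varepsilon$. An iteration takes four calls.

(ii) By a theorem of Rogers [17], for $t>1$ a ball of radius $t$ in $\mathbb R^d$ can be covered by at most $C_0d^{5/2}t^d$ unit balls, with $C_0$ absolute. (For $d<9$ the elementary bound $(3t)^d$ suffices.) Put $s:=d\varepsilon/((d+1)c)$. Then $B(0,R)$ is covered by at most $3C_0d^{5/2}(cR/\varepsilon)^d$ balls $B(a,s)$.

For each of them, run Algorithm 3.1 with $x_1=a_1=a$, $a_2=Aa$, all three radii equal to $s$, and both tolerances equal to $\varepsilon$. Since $\varepsilon-cs=cs/d$, each run takes at most $1+4\ell^2d^2/c^2$ iterations. A run whose ball contains a solution returns a point with $\operatorname{Res}\le\varepsilon$.

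(iii) Fix $s>\varepsilon/c$ and a method with budget $n$. Let the first pair be the convex pair of $\mathbb R^d$, so $f_1=0$. Let the second be the hidden pair of radius $s$ at a point $z$ drawn uniformly from $B(0,R)$. By (2.3), $z$ is a solution.

Fix the seed and run the method with the background pair instead. Its output and the $Y$-components of its base points in $H_2$ form a set of at most $n+1$ points, which does not depend on $z$. Suppose that $z$ is farther than $s$ from all of them. By Lemmas 2.1 and 2.4, the method gives the same output on the hidden pair, and this output has residual $cs>\varepsilon$.

The average probability of success is thus at most $(n+1)(s/R)^d$. Require this to be at least $1/2$ and let $s\downarrow\varepsilon/c$. □

**Remark 3.1** On the instances used in (iii), $T_1=I$ and $A^*(Ax-T_2Ax)=0$ for every $x$. Algorithm 1.1 never moves, and every point meets the stopping test of [5, Algorithm 3.1], although there is only one solution. These algorithms can therefore fail for every $L>\rho$.

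## 4 Main results in infinite-dimensional real Hilbert space

The two pairs may now belong to different classes $\mathcal D(\rho_i,L_i)$, and $A\neq0$ is arbitrary. Recall that
$$\|A\|_e:=\inf\{\|A-K\|:K\text{ compact}\}.$$
In particular, $\|A_1\|_e$ equals $1$ if $H_1$ is infinite-dimensional and $0$ otherwise. We need two elementary facts.

**(F1)** If $s>\|A_i\|_e$, then finitely many balls of radius $s$ cover $A_i(B(0,1))$. Indeed, a compact operator maps the ball to a totally bounded set.

**(F2)** If $H_1$ is infinite-dimensional and $X$ is a closed subspace of finite codimension, there is an orthonormal sequence $u_j\in X$ with $\|A_iu_j\|\ge\|A_i\|_e-1/j$. Indeed, $A_i-A_iP_X$ has finite rank, so $\|A_i|_X\|\ge\|A_i\|_e$. Apply this successively to $X\cap\{u_1,\dots,u_{j-1}\}^\perp$.

**Algorithm 4.1** The input is a center $o\in H_1$, a radius $R$, and tolerances $\varepsilon_i>c_iR\|A_i\|_e$. Using (F1), cover $A_i(B(o,R))$ by finitely many balls of a radius $s_i$ with $c_is_i<\varepsilon_i$. For every choice of one ball from each covering, run Algorithm 3.1 with $x_1=o$. Output a returned point nearest to $o$, or $o$ if no point is returned.

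**Lemma 4.1** *If $\Omega\cap B(o,R)\ne\emptyset$, the output $x$ satisfies*
$$r_i(A_ix)\le\varepsilon_i\quad(i=1,2),\qquad\|x-o\|\le\operatorname{dist}(o,\Omega).$$
*The coverings can be chosen so that the number of calls is bounded in terms of $A$, the constants, and the ratios $\varepsilon_i/R$.*

*Proof* Every solution in $B(o,R)$ belongs to the set $S$ of one of the runs, so Proposition 3.1 gives the first assertion. For the second, scale and translate fixed coverings of $A_i(B(0,1))$. Their cardinalities and the ratio $R/\Delta$ then depend only on the stated quantities. □

**Theorem 4.1** *Let $H_1$ be infinite-dimensional.*

(i) *$\varepsilon^*\le R\max\{c_1,\ c_2\|A\|_e\}$.*

(ii) *If $A$ is not onto and $c_1\le c_2\|A\|_e$, then*
$$\varepsilon^*=c_2R\,\|A\|_e.$$
*In particular, this holds when $A$ is not onto and $L_1=\rho_1$. It also gives $\varepsilon^*=cR$ when both classes are $\mathcal D(\rho,L)$ and $A$ is an isometry that is not onto.*

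(iii) *$\varepsilon^*=0$ if and only if $L_1=\rho_1$ and, in addition, either $L_2=\rho_2$ or $A$ is compact.*

(iv) *If $A=I$ and both classes are $\mathcal D(\rho,L)$ with $L>\rho$, then*
$$\Big(1-\frac{\gamma-1}{2\sigma}\Big)cR\le\varepsilon^*\le cR.$$

*Proof* Part (i) follows from Lemma 4.1.

For the lower bounds, let $\{i,i'\}=\{1,2\}$. Suppose that unit vectors $e\in H_i$, $e'\in H_{i'}$ and a number $\nu\ge0$ satisfy $A_i^*e=\nu A_{i'}^*e'$. We claim that
$$(1+2\Lambda_i\nu)\,\varepsilon^*\ge c_iR\,\|A_i\|_e. \tag{4.1}$$

We may assume that the right side is positive. Fix $0<s<R\|A_i\|_e$. Write $H_i=Y\oplus\mathbb Re$, and put $X:=\{x:\langle A_{i'}x,e'\rangle=0\}$, so that $A_iX\subseteq Y$. Take $u_j\in X$ from (F2) and put $z_j:=Ru_j$.

In the $j$th instance, pair $i'$ is the convex pair of $\{e'\}^\perp$, and pair $i$ is the hidden pair of radius $s$ at $A_iz_j$. Then $z_j$ is a solution. Since $A_iz_j\rightharpoonup0$, every $y\in Y$ satisfies
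$$\liminf_{j\to\infty}\|y-A_iz_j\|\ge R\|A_i\|_e>s. \tag{4.2}$$

Take a method with finite budget and fix its seed. Let $x$ be its output when pair $i$ is the background pair, and write $A_ix=(y,t)$. By (4.2) and Lemmas 2.1 and 2.4, the output on the $j$th instance is also $x$ for all large $j$. For these $j$, increased if necessary so that $\|y-A_iz_j\|>s$, (2.3) gives
$$r_i(A_ix)\ge c_is-\Lambda_i|t|=c_is-2\Lambda_i\nu\,r_{i'}(A_{i'}x).$$
Hence $\operatorname{Res}(x)\ge c_is/(1+2\Lambda_i\nu)$. By dominated convergence, the probability of obtaining a smaller residual tends to zero as $j\to\infty$. Letting $s\uparrow R\|A_i\|_e$ proves (4.1).

For $i=2$, any unit vector $e$ is admissible, with $\nu=\|A^*e\|$. If $A$ is not onto, then $A^*$ is not bounded below, so $\nu$ can be made arbitrarily small. Together with (i), this proves (ii).

For $i=1$, choose $e'$ with $A^*e'\ne0$, and take $\nu=1/\|A^*e'\|$ and $e=\nu A^*e'$. Thus (4.1) applies to both indices with a finite $\nu$. Together with (i), this proves (iii).

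For (iv), write $H_1=Y\oplus\mathbb R$ and fix $0<s<R$. Let the first pair be the hidden pair at $Ru_j$, with $u_j$ orthonormal in $Y$. Let the second be its reflection under $t\mapsto-t$. Then $(Ru_j,0)$ is a solution. By the preceding argument and Lemma 2.4, it suffices to bound the background residual from below on $\{t\le0\}$.

For $t\le0$, the definitions give $\partial_th_\infty=(Lt+ks)_+$. The $t$-dependent part of $g_\infty$ is $\frac\rho2t^2+(\tau-\rho)s(s-t/c)_+$. By (2.2), the last component of $T_\infty(y,t)-(y,t)$ is therefore
$$cs+\frac{t+\beta(Lt+ks)_+-\beta ks}{1+\beta\rho}-t.$$
This expression decreases for $t\le-ks/L$ and equals $cs+(\gamma-1)t$ on $[-ks/L,0]$. Since $k/L=c/(2\sigma)$, its minimum is $cs(1-(\gamma-1)/(2\sigma))$. Let $s\uparrow R$. The upper bound is (i). □

When the threshold vanishes, we obtain a convergence theorem with no further assumption on the instance.

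**Theorem 4.2** *Let $\Omega\neq\emptyset$. Suppose that $H_1$ is finite-dimensional, or that $L_1=\rho_1$ and $A$ is compact. Let $v_j$ be the output of Algorithm 4.1 with center $o$, radius $j$ and tolerances $1/j$. Then $\{v_j\}$ is relatively compact in norm, and every cluster point is a point of $\Omega$ nearest to $o$. For all $o$ in a dense $G_\delta$ subset of $H_1$, which depends on $\Omega$, the whole sequence converges strongly.*

*Proof* In both cases $c_i\|A_i\|_e=0$ for $i=1,2$, so the algorithm is defined. For large $j$, Lemma 4.1 gives $\operatorname{Res}(v_j)\le1/j$ and $\|v_j-o\|\le\operatorname{dist}(o,\Omega)$.

Let a subsequence converge weakly to $\bar x$. If $A_i$ is compact, continuity gives $r_i(A_i\bar x)=0$. Otherwise $i=1$ and $T_1$ is nonexpansive, and the same conclusion follows from the demiclosedness principle. Thus $\bar x\in\Omega$.

Weak lower semicontinuity now shows that $\|v_j-o\|\to\|\bar x-o\|=\operatorname{dist}(o,\Omega)$ along the subsequence. So the convergence is strong.

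Finally, $\Omega$ is closed. By Stechkin's theorem [18], the points having a unique nearest point in a nonempty closed subset of a Hilbert space contain a dense $G_\delta$ set. □

Next we consider instances with $\Omega\ne\emptyset$ that satisfy the error bound
$$\operatorname{dist}(x,\Omega)\le\kappa_1r_1(x)+\kappa_2r_2(Ax)\qquad(x\in H_1). \tag{4.3}$$

**Theorem 4.3** *Put $q:=\kappa_1c_1\|A_1\|_e+\kappa_2c_2\|A\|_e$.*

(i) *Let $q<q'<1$. Given $\kappa_1,\kappa_2$, a point $v_0$ and $R>\operatorname{dist}(v_0,\Omega)$, a deterministic method produces, on every instance satisfying (4.3), a sequence with*
$$\|v_j-\bar x\|\le\frac{(q')^jR}{1-q'}\quad\text{for some }\bar x\in\Omega.$$
*The number of calls per step is bounded independently of $j$ and of the instance.*

(ii) *Let $\kappa_2c_2\|A\|_e>1$ and $\kappa_1\ge2(1+\kappa_2\Lambda_2\|A\|)$. For every $\delta\in(0,1)$ and every method with finite budget, there is an instance satisfying (4.3), with $f_1$ convex, $\Omega=\{z\}$ and $\|z\|=R$, on which the output $x$ satisfies $\|x-z\|\ge(1-\delta)R$ with probability at least $1-\delta$.*

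When $L_1=\rho_1$, we have $q=\kappa_2c_2\|A\|_e$. In that case, the bound $1$ in (i) cannot be increased.

*Proof* (i) Choose $\eta>0$ with $q+(\kappa_1+\kappa_2)\eta<q'$, and put $R_j:=(q')^jR$. Let $v_{j+1}$ be the output of Algorithm 4.1 with center $v_j$, radius $R_j$ and tolerances $(c_i\|A_i\|_e+\eta)R_j$.

If $\operatorname{dist}(v_j,\Omega)<R_j$, then Lemma 4.1 and (4.3) give $\operatorname{dist}(v_{j+1},\Omega)<R_{j+1}$ and $\|v_{j+1}-v_j\|\le R_j$. Summation proves the estimate, and the limit lies in the closed set $\Omega$. The ratios of tolerance to radius do not depend on $j$, so the cost per step is bounded.

(ii) Put $b:=\|A\|_e$. Choose $\eta\in(0,1)$ with
$$\kappa_2c_2(b-\eta-\eta\|A\|)\ge1+\eta, \tag{4.4}$$
and put $s:=(b-\eta)R$. Choose any splitting $H_2=Y\oplus\mathbb R$ and let $X:=A^{-1}(Y)$. Take $u_j\in X$ from (F2), and define
$$z_j:=Ru_j,\qquad B:=X\cap B(0,\eta R),\qquad K_j:=\operatorname{conv}(B\cup\{z_j\}).$$
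The set $K_j$ is weakly compact, hence closed. For $j\ge1/\eta$, the $j$th instance consists of the convex pair of $K_j$ and the hidden pair of radius $s$ at $Az_j$. The point $z_j$ is a solution.

We verify (4.3). A point $p\in K_j$ has the form $z_j+\vartheta(a-z_j)$ with $a\in B$ and $\vartheta\in[0,1]$. So
$$\|p-z_j\|\le\vartheta(1+\eta)R,\qquad\|A(p-z_j)\|\ge\vartheta(b-\eta-\eta\|A\|)R.$$
By (2.3) and (4.4), $\|p-z_j\|\le\kappa_2r_2(Ap)$. For arbitrary $x$, take $p=P_{K_j}x$, so that $\|x-p\|=2r_1(x)$. Then
$$\|x-z_j\|\le(1+\kappa_2\Lambda_2\|A\|)\|x-p\|+\kappa_2r_2(Ax)\le\kappa_1r_1(x)+\kappa_2r_2(Ax).$$
This proves (4.3) and shows that $z_j$ is the only solution.

Next, $P_{K_j}=P_B$ on the open set $\{x:|\langle x,u_j\rangle|<\eta^2R\}$. To see this, put $a:=P_Bx$. Then $P_Xx=(1+\mu)a$ with $\mu\ge0$, and $\mu>0$ only if $\|a\|=\eta R$. Therefore
$$\langle x-a,z_j-a\rangle=\mu\big(R\langle a,u_j\rangle-\|a\|^2\big)\le0,$$
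so $a$ is also the projection of $x$ onto $K_j$. Every fixed $x$ lies in this open set for all large $j$.

Fix the seed, and let $x$ be the output for the convex pair of $B$ and the background pair. By the preceding paragraph, (4.2), and Lemmas 2.1 and 2.4, the output on the $j$th instance equals $x$ for all large $j$. Since $\liminf_j\|x-z_j\|\ge R$, dominated convergence completes the proof. □

## 5 Application to DC program

Consider the problem of finding a critical point of one DC function on $\mathbb R^{d+1}$ in the hyperplane $\{t=0\}$. This is the split DC program with $f_1=0$ and $Ay=(y,0)$. We show that $c$ remains the threshold when the function is given explicitly. Take $R=1$, and fix rational $\beta>0$ and $L>\rho>0$.

Let $\Pi$ be a nonempty polytope in the unit ball of $\mathbb R^d$, given by rational linear constraints. Define
$$\psi(y):=\max\Big\{\tfrac12\|y\|^2,\ \max_{p\in\Pi}\langle p,y\rangle\Big\},\qquad\Theta_\Pi(y,t):=\max\{\psi(y),\ \psi^*(y)+1-t\},$$
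where $\psi^*$ is the Fenchel conjugate. Put $\xi_\Pi:=\max_{p\in\Pi}\|p\|^2$. Then
$$0\le\psi-\tfrac12\|\cdot\|^2\le\tfrac12\xi_\Pi,\qquad-\tfrac12\xi_\Pi\le\psi^*-\tfrac12\|\cdot\|^2\le0.$$
With $\Theta_\infty$ of radius $s=1$, it follows that
$$|\Theta_\Pi-\Theta_\infty|\le\tfrac12\xi_\Pi. \tag{5.1}$$
So Lemma 2.3 turns $\Theta_\Pi$ into a pair in $\mathcal D(\rho,L)$. Denote its residual by $r_\Pi$.

**Theorem 5.1** *For every fixed $\eta\in(0,1)$, it is NP-hard, given $\Pi$, to distinguish between the following cases:*

(a) *there is $z$ with $\|z\|\le1$ and $r_\Pi(z,0)=0$;*

(b) *$r_\Pi(y,0)\ge(1-\eta)c$ for every $y\in\mathbb R^d$.*

*Proof* Suppose that $z\in\Pi$ and $\|z\|=1$. Then $\psi(z)=1$ and $\psi\ge\langle z,\cdot\rangle$, so $\psi^*(z)=0$. Hence $\Theta_\Pi(z,0)=1$ and $\Theta_\Pi(y,t)\ge\langle z,y\rangle$ everywhere. Thus $(z,0)\in\partial\Theta_\Pi(z,0)$, and Lemma 2.3(ii) gives (a).

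On the other hand, (5.1), (2.3) and Lemma 2.3(iii) give
$$r_\Pi(y,0)\ge c-C_1\sqrt{\xi_\Pi}\qquad(y\in\mathbb R^d).$$
Fix $\xi\in(0,1)$ with $C_1\sqrt\xi\le\eta c$. It remains to show that distinguishing $\xi_\Pi=1$ from $\xi_\Pi\le\xi$ is NP-hard.

A Label Cover instance consists of a bipartite multigraph with edge set $E$, a finite label set $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$. A labeling satisfies the edge $e=(u,v)$ if $\pi_e$ sends the label of $v$ to the label of $u$. The value of the instance is the largest fraction of edges that a labeling satisfies. By the PCP theorem and parallel repetition [19, 20], for every $\xi>0$ there is a $\Sigma$ for which it is NP-hard to distinguish value $1$ from value at most $\xi$.

By repeating all edges equally often, we may assume that $|E|=n^2$ for an integer $n$. Extend $\pi_e$ linearly to $\mathbb R^\Sigma$. Let $\Pi$ consist of the nonnegative vectors $x=(x_e)_{e\in E}$, $x_e\in\mathbb R^\Sigma$, such that:

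- all the $x_e$ have the same coordinate sum, which is at most $1/n$;
- $x_e=x_{e'}$ whenever $e,e'$ have the same right endpoint;
- $\pi_ex_e=\pi_{e'}x_{e'}$ whenever $e,e'$ have the same left endpoint.

This polytope contains $0$ and has a description of polynomial size. Let $0\ne x\in\Pi$, with common coordinate sum $a/n$, where $0<a\le1$. For $e=(u,v)$, the vectors $\mu_v:=nx_e/a$ and $\mu_u:=\pi_e\mu_v$ are probability vectors that depend only on the respective vertices.

Label the vertices independently according to these distributions. The edge $e$ is satisfied with probability $\|\pi_e\mu_v\|^2\ge\|\mu_v\|^2$. Consequently,
$$\|x\|^2=\frac{a^2}{|E|}\sum_{e=(u,v)\in E}\|\mu_v\|^2$$
is at most the value of the instance. In particular, $\Pi$ lies in the unit ball, and $\xi_\Pi\le\xi$ if the value is at most $\xi$. If some labeling satisfies every edge, its indicator vectors divided by $n$ form a point of $\Pi$ of norm one. □

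**Remark 5.1** The hardness does not come from evaluating the data. The function $\psi$ is evaluated by one linear program. The functions $\psi^*,g,h$ and the map $T$ then require a fixed number of nested convex minimizations, so the ellipsoid method [21] approximates them in polynomial time. Thus, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can guarantee a residual of at most $(1-\eta)c$ in case (a), for any fixed $\eta>0$. By Theorem 3.1(i), the residual $(1+\eta)c$ is reached with $O(1+\eta^{-2})$ evaluations of $T$, for every pair in $\mathcal D(\rho,L)$ that has a critical point $(z,0)$ with $\|z\|\le1$.

**Remark 5.2** Our thresholds concern the critical point set $\Omega$ and the residual $\operatorname{Res}$. We have not optimized the polynomial factors in Theorem 3.1. For a fixed operator outside the scope of Theorem 4.1(ii), we give bounds on $\varepsilon^*$ and decide whether it vanishes, but we do not determine its exact value in general. The borderline case $q=1$ in Theorem 4.3 is also left open.

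## References

1. Sun, W., Sampaio, R.J.B., Candido, M.A.B.: Proximal point algorithm for minimization of DC functions. J. Comput. Math. **21**, 451–462 (2003)
2. Souza, J.C.O., Oliveira, P.R., Soubeyran, A.: Global convergence of a proximal linearized algorithm for difference of convex functions. Optim. Lett. **10**, 1529–1539 (2016)
3. Khanh, P.D., Khoa, V.V.H., Mordukhovich, B.S., Tran, D.B., Vo, N.V.: Inexact DC algorithms in Hilbert spaces with applications to PDE-constrained optimization. arXiv:2601.06622 (2026)
4. Chuang, C.S., Chen, C.M.: Split proximal linearized algorithm and convergence theorems for the split DC program. J. Inequal. Appl. (2019). doi:10.1186/s13660-019-2084-9
5. Chuang, C.S., Yang, P.J.: Hybrid proximal linearized algorithm for the split DC program in infinite-dimensional real Hilbert spaces. J. Inequal. Appl. **2018**, 250 (2018)
6. Diakonikolas, J.: Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion. arXiv:2506.17698 (2025)
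7. Hirsch, M.D., Papadimitriou, C.H., Vavasis, S.A.: Exponential lower bounds for finding Brouwer fixed points. J. Complex. **5**, 379–416 (1989)
8. Luke, D.R., Thao, N.H., Tam, M.K.: Quantitative convergence analysis of iterated expansive, set-valued mappings. Math. Oper. Res. **43**, 1143–1176 (2018)
9. Chen, C., Pong, T.K., Tan, L., Zeng, L.: A difference-of-convex approach for split feasibility with applications to matrix factorizations and outlier detection. J. Glob. Optim. **78**, 107–136 (2020)
10. Su, H., Zhang, L., Zhao, J.: First-order optimization under uniform nondegeneracy: geometry, computation, and information. arXiv:2609.06946 (2026)
11. Haugazeau, Y.: Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris (1968)
12. Piyavskii, S.A.: An algorithm for finding the absolute extremum of a function. USSR Comput. Math. Math. Phys. **12**(4), 57–67 (1972)
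13. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
14. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307–345 (2017)
15. Bellare, M., Rogaway, P.: The complexity of approximating a nonlinear program. Math. Program. **69**, 429–441 (1995)
16. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
17. Rogers, C.A.: Covering a sphere with spheres. Mathematika **10**, 157–164 (1963)
18. Stechkin, S.B.: Approximation properties of sets in normed linear spaces. Rev. Math. Pures Appl. **8**, 5–18 (1963)
19. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM **45**, 501–555 (1998)
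20. Raz, R.: A parallel repetition theorem. SIAM J. Comput. **27**, 763–803 (1998)
21. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
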